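# Efficient Estimation of the Sliced Inverse Regression Eigenvalue: How Much Do the Noise Predictors Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Huang (2026) showed that, when $p/n\to\gamma\in(0,1)$, the bias-corrected eigenvalue of sliced inverse regression (SIR) estimates its target $\rho^2$ with the oracle variance plus $2\gamma(1-\rho^2)^2/(1-\gamma)$. We ask how much of this additional variance is unavoidable. For single-index models satisfying a curvature condition, we find the exact semiparametric efficiency bound among affine invariant estimators, although the direction is not consistently estimated. The unavoidable fraction is $1-(1-s_0/s_*)^2$, where $s_0$ is the signal-to-noise ratio of the SIR predictor and $s_*$ solves a scalar equation. We give an explicit least favorable submodel and an estimator that attains the bound. SIR is efficient only when the index is conditionally normal around its slice mean with constant variance, which never happens with normal predictors. We also find the bound when the predictors are known to be normal. The proofs rest on an exact representation that extends the Beta law behind SIR from least squares to smooth strongly convex losses.

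**Keywords:** affine invariance, convex M-estimation, local asymptotic normality, proportional asymptotics, semiparametric efficiency.

**MSC2020 subject classifications:** Primary 62H12, secondary 62G20, 62E20.

## 1 Introduction

Suppose that a response $Y$ depends on a predictor $\tilde X\in\mathbb R^p$ only through one standardized linear combination $Z$. Divide the range of $Y$ into $H$ fixed slices, and let $t=t(Y)$ be the mean of $Z$ in the slice containing $Y$. The population kernel of sliced inverse regression (Li, 1991) then has one nonzero eigenvalue,
$$\rho^2=\operatorname{var}\{t(Y)\},$$
which measures the strength of the regression.

Let $\hat\lambda_1$ be the largest sample SIR eigenvalue from $n$ observations. Zeng and Huang (2026, Corollary 1) studied the corrected eigenvalue $(\hat\lambda_1-\gamma)/(1-\gamma)$, with $\gamma$ essentially equal to $p/n$. They proved that it is root-$n$ consistent and asymptotically normal, with variance
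$$\Sigma_{\rm SIR}=\Sigma_{\rm or}+\frac{2\gamma(1-\rho^2)^2}{1-\gamma}.\tag{1}$$
Here $\Sigma_{\rm or}$ is the variance for an oracle who observes $Z$. The second term comes from the $p-1$ noise predictors. It could be a property of the problem, or only of SIR.

We show that it is partly each. The smallest variance available to an affine invariant estimator is
$$\Sigma_*=\Sigma_{\rm or}+\frac{2\gamma(1-\rho^2)^2}{1-\gamma}\Big\{1-\Big(1-\frac{s_0}{s_*}\Big)^2\Big\},\qquad s_0=\frac{(1-\gamma)\rho^2}{\gamma(1-\rho^2)}.\tag{2}$$
The number $s_0/(1+s_0)$ is the accuracy of the SIR direction found by Zeng and Huang. The number $s_*\ge s_0$ is the root of
$$(s+1-\gamma)\,\mathrm{mmse}(s)=1-\gamma,\qquad \mathrm{mmse}(s)=\mathbb E\operatorname{var}(Z\mid Y,\ sZ+\sqrt sN),\tag{3}$$
where $N$ is an independent standard normal variable.

### 1.1 Estimation of signal strength in proportional dimensions

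For linear models, Dicker (2014) gave asymptotically normal estimators of signal strength, and Verzelen and Gassiat (2018) studied minimax rates. For generalized linear and single-index models, estimators were proposed by Sur and Candès (2019), Yadlowsky et al. (2021) and Bellec (2025). Chen, Liu and Mukherjee (2024) proved root-$n$ asymptotic normality of moment estimators, and Sawaya, Uematsu and Imaizumi (2024) estimated the link. These results do not identify the smallest asymptotic variance.

Sharp optimality results in this regime mostly concern the direction. Bean et al. (2013) and Advani and Ganguli (2016) derived optimal convex losses, and Barbier et al. (2019) computed Bayes errors. Our efficient estimator uses a loss of this kind. Its efficiency, however, is a statement about fluctuations of order $n^{-1/2}$, which first-order limits do not describe.

Invariance has been used to obtain efficiency bounds with many incidental parameters by Chioda and Jansson (2009) and Moreira (2009). Their models are linear and normal, and reduce to a statistic of fixed dimension. No such reduction is available here. We are not aware of an earlier efficiency bound for the signal strength of a nonlinear index model with $p/n\to\gamma>0$.

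### 1.2 Model and asymptotic regime

Throughout, $H$ is fixed, $\gamma\in(0,1)$, $\delta=1-\gamma$, and $p=\gamma n+o(\sqrt n)$.

**Assumption 1.** The observations are iid. The predictor is an unknown invertible affine image of $(Z,\tilde X_N)$, where $\tilde X_N\sim\mathcal N(0,I_{p-1})$ is independent of $(Y,Z)$. The law $P$ of $(Y,Z)$ does not depend on $n$. The variable $Z$ is continuous, with mean zero, variance one and all moments finite. Every slice has positive probability, and $\rho^2>0$.

Zeng and Huang point out that their exact representation holds in this model, and hence so does (1). When $p$ is fixed, SIR is efficient in it, because $P$ is unrestricted. Any inefficiency is therefore caused by the dimension. Normal predictors are a special case, and Section 5.3 determines what is gained by knowing that they are normal.

### 1.3 Overview of main results

Section 2 attaches a bias-corrected eigenvalue to each convex loss. Quadratic loss gives SIR.

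Section 3 derives the exact law of the fitted values. Theorem 1 shows that it is the law of a fit over a random circular cone, reweighted by a point probability of a Bernoulli sum.

Section 4 uses this representation to prove asymptotic normality, with an explicit variance (Theorem 2).

Section 5 proves that (2) is the efficiency bound (Theorem 3), characterizes when SIR attains it (Corollary 1), and treats normal predictors (Theorem 4).

Section 6 gives examples and Section 7 concludes. The proofs are in the supplementary material.

### 1.4 Notation

The sample is $y=(y_i)$ and $X\in\mathbb R^{n\times p}$, and $z=(z_i)$ holds the unobserved indices. We also write $t$ for the vector $(t(y_i))$. The projection onto a subspace $\mathcal L$ is $P_{\mathcal L}$. The matrix $C_n$ centers a vector, and $P_{\bar G}$ projects onto the span of the centered slice indicators. A random subspace is *uniform* if its law is invariant under the rotations that preserve the stated constraints. Primes on a function of $(y,\cdot)$ denote derivatives in the second argument. The constant $C$ may change from line to line.

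## 2 SIR and Convex Fitting

### 2.1 Oracle quantities

The oracle eigenvalue is $\tilde\rho^2=\|P_{\bar G}z\|^2/\|C_nz\|^2$. By the delta method, it has influence function and variance
$$\phi=2tZ-t^2-\rho^2Z^2,\qquad \Sigma_{\rm or}=\mathbb E\phi^2 .$$

### 2.2 A family of bias-corrected eigenvalues

**Assumption 2.** The loss $\ell(y,u)$ is three times continuously differentiable in $u$, with $C^{-1}\le\ell''\le C$ and $|\ell'''|\le C$. Its minimizer $u_0(Y)$ has all moments finite and is not almost surely an affine function of $Z$.

Let $\mathcal V=\operatorname{col}(1_n,X)$, and put
$$\hat u=\arg\min_{u\in\mathcal V}\sum_i\ell(y_i,u_i),\qquad \psi_i=\ell'(y_i,\hat u_i),\qquad D_i=\ell''(y_i,\hat u_i).$$
Let $\hat\tau>0$ solve $n^{-1}\sum_i\hat\tau D_i/(1+\hat\tau D_i)=\gamma$. Our estimator is
$$\hat\rho_\ell^2=\frac{\|P_{\bar G}(\hat u+\hat\tau\psi)\|^2}{\|C_n\hat u\|^2-(\delta/\gamma)\hat\tau^2\|\psi\|^2}.\tag{4}$$
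The entries of $\hat u+\hat\tau\psi$ approximate the leave-one-out predictions. The denominator is an observable adjustment of the type developed by Bellec (2025).

Suppose that $\ell(y,u)=\{u-u_0(y)\}^2/2$, where $u_0$ holds the leading slice scores of SIR. Then $\hat\tau=\gamma/\delta$, and (4) reduces exactly to $(\hat\lambda_1-\gamma)/\delta$.

### 2.3 Population quantities

Given $(a_0,a,\sigma,\tau)$ with $\sigma,\tau>0$, put $W=a_0+aZ+\sigma N$. Define $U$ by $U+\tau\ell'(Y,U)=W$, and set
$$e=W-U,\qquad e'=\frac{\partial e}{\partial W}=\frac{\tau\ell''(Y,U)}{1+\tau\ell''(Y,U)}.$$

**Proposition 1.** *Under Assumptions 1 and 2, exactly one such quadruple satisfies*
$$\mathbb Ee=\mathbb E(eZ)=0,\qquad \mathbb Ee'=\gamma,\qquad \mathbb Ee^2=\gamma\sigma^2.\tag{5}$$

Equations of this form go back to El Karoui et al. (2013) and Donoho and Montanari (2016). We call $s_\ell=a^2/\sigma^2$ the signal-to-noise ratio of the loss.

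## 3 An Exact Representation

Fix $y$ and an $r$-dimensional subspace $\mathcal S\subset\mathbb R^n$ that does not contain the vector $(u_0(y_i))$. Write $u^\perp=P_{\mathcal S^\perp}u$. Let $\mathcal V$ be uniform among the subspaces of dimension $r+k+1$ that contain $\mathcal S$, where $0<k<n-r-2$. Given $(y,z)$, our model has this form with $\mathcal S=\operatorname{col}(1_n,z)$ and $k=p-2$.

Almost surely $\hat u^\perp\ne0$ and $\psi\neq0$. Define
$$g=\sqrt\delta\,\frac{\hat u^\perp}{\|\hat u^\perp\|}+\sqrt\gamma\,\frac{\psi}{\|\psi\|},\qquad \tau_n=\sqrt{\frac\gamma\delta}\,\frac{\|\hat u^\perp\|}{\|\psi\|}.\tag{6}$$
Let $\mathcal S_{\hat u}=\mathcal S+\operatorname{col}(\hat u)$, and let $\mathcal L$ be the orthogonal complement of $\mathcal S_{\hat u}+\operatorname{col}(\psi)$. Then $\mathcal V=\mathcal S_{\hat u}\oplus\mathcal V'$ for a $k$-dimensional subspace $\mathcal V'\subset\mathcal L$. With $D=\operatorname{diag}(D_i)$, define a symmetric operator $\tilde D$ on $\mathcal L$ by
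$$x^T\tilde Dx=\min_{x'\in\mathcal S_{\hat u}}(x+x')^TD(x+x').$$

For a unit vector $g\perp\mathcal S$, consider the circular cone
$$\mathcal C(g)=\{u:\ g^Tu\ge\sqrt\delta\,\|u^\perp\|\}.$$
Let $\Omega$ be the set of $g$ for which the minimizer of $\sum_i\ell(y_i,u_i)$ over $\mathcal C(g)$ has $u^\perp\ne0$ and a nonzero gradient.

**Theorem 1.** *Under Assumption 2, the following hold.*

*(a) The fit $\hat u$ also minimizes the loss over $\mathcal C(g)$. In particular, $\hat u$, $\tau_n$ and $\tilde D$ are functions of $g$.*

*(b) Relative to the uniform law on the unit sphere of $\mathcal S^\perp$, the vector $g$ has density*
$$c_n\,1_\Omega(g)\,\mathbb P(S_g=k).$$
*Here $c_n$ depends only on $(n,r,k,\gamma)$. The variable $S_g$ is a sum of independent Bernoulli variables with means $\tau_nd_j/(1+\tau_nd_j)$, where the $d_j$ are the eigenvalues of $\tilde D$.*

*(c) Given $\hat u$, the density of $\mathcal V'$ relative to the uniform law is proportional to $\det(Q^T\tilde DQ)$, where $Q$ is an orthonormal basis of $\mathcal V'$.*

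For quadratic loss, $\tilde D=I$. Part (b) then reduces to the Beta law for the squared length of a random projection, which is the scalar case of Theorem 1 of Zeng and Huang.

The cone problem is a form of the auxiliary problem in Gordon's comparison method (Thrampoulidis, Oymak and Hassibi, 2015). That method bounds tail probabilities of the optimal value, whereas Theorem 1 gives the exact law of the minimizer. The proof is a change of variables of Kac–Rice type. See Asgari, Montanari and Saeed (2025) for the use of Kac–Rice formulas in convex M-estimation at the exponential scale.

## 4 Fluctuations of the Corrected Eigenvalues

The solution of the cone problem is a coordinatewise function of iid variables and four scalars. By a local limit theorem, the weight in Theorem 1(b) is asymptotically a Gaussian function of a single sample average. Classical limit theory therefore applies.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $a\ne0$. Put*
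$$\Delta=\mathbb E\{e'(1-e')\},\qquad \chi=\frac{\mathbb E(te)}a+\frac{\delta\rho^2}{s_\ell}.$$
*Then $\sqrt n(\hat\rho_\ell^2-\tilde\rho^2)$ converges in law to $\mathcal N(0,\Gamma_\ell)$, where*
$$\Gamma_\ell=\frac{4\rho^2(1-\rho^2)}{s_\ell}-\frac{2\delta\rho^4}{\gamma s_\ell^2}+\frac{4\chi^2}{\Delta}.\tag{7}$$
*It is asymptotically independent of $n^{-1/2}\sum_ih(y_i,z_i)$ for every centered square-integrable $h$, scalar or vector valued. Hence $\hat\rho_\ell^2$ is asymptotically normal with variance $\Sigma_{\rm or}+\Gamma_\ell$.*

The loss $\{u-t(y)\}^2/2$ has $s_\ell=s_0$ and $\chi=0$, and (7) returns the second term of (1).

## 5 The Efficiency Bound

### 5.1 The optimal loss

**Assumption 3.** Given $Y=y$, the index has a smooth positive density $f(z\mid y)$. There is a constant $\kappa_0>\delta$ such that $-(\log f)''\ge\kappa_0$. Each derivative of $\log f$ in $z$ of order two or more is bounded uniformly in $(y,z)$.

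If $Z$ is normal and the likelihood of $Y$ is log-concave in $z$, the curvature condition holds with $\kappa_0=1$, for every $\gamma$. Assumption 3 thus covers normal linear, logistic and probit regression with normal predictors.

**Proposition 2.** *Under Assumptions 1 and 3, equation (3) has a unique root $s_*$, and $s_*\ge s_0$. Equality holds if and only if $Z\mid Y\sim\mathcal N(t(Y),1-\rho^2)$.*

*Let $\Lambda_y(b)=\log\int f(z\mid y)e^{bz-s_*z^2/2}dz$, with convex conjugate $\Lambda_y^*$. The loss*
$$\ell_*(y,u)=\frac{\Lambda_y^*(u)}{s_*+\delta}-\frac{u^2}2\tag{8}$$
*satisfies Assumption 2, and it has $s_{\ell_*}=s_*$, $\chi=0$ and $\Sigma_{\rm or}+\Gamma_{\ell_*}=\Sigma_*$.*

Write $\hat\rho_*^2$ for the estimator (4) with this loss. The loss depends on $P$, which plays the role of a working model. By Theorem 2, a wrong working model does not destroy root-$n$ consistency, as long as Assumption 2 holds and $a\neq0$.

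### 5.2 The least favorable submodel

An estimator is *affine invariant* if it is unchanged by invertible affine maps of the predictors. The SIR eigenvalues and (4) have this property, as does the target.

A *local sequence with score $h$* is a sequence of laws $P_n$ for $(Y,Z)$ such that
$$\int\big\{\sqrt n\,(dP_n^{1/2}-dP^{1/2})-\tfrac12h\,dP^{1/2}\big\}^2\to0,\qquad \sup_n\mathbb E_{P_n}Z^4<\infty.$$
Its eigenvalue $\rho_n^2$, computed after standardizing $Z$, satisfies $\sqrt n(\rho_n^2-\rho^2)\to\mathbb E(\phi h)$. An estimator $\hat\theta$ is *regular* if $\sqrt n(\hat\theta-\rho_n^2)$ has the same limit law along all local sequences. Its *local minimax risk* is
$$\mathcal R(\hat\theta)=\lim_{M\to\infty}\ \sup_{\mathcal I}\ \liminf_{n\to\infty}\ \max_{(P_n)\in\mathcal I}\ \mathbb E_{P_n}\min\{n(\hat\theta-\rho_n^2)^2,M\},$$
where $\mathcal I$ ranges over finite families of local sequences.

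The least favorable score is
$$h_*=\phi-\frac2{s_*}\,t\,\frac{f'}{f}+\frac{\delta\rho^2}{\gamma s_*^2}\,\frac{f''}f,\tag{9}$$
with derivatives taken in $z$. The first term is the classical one. The second moves the slices apart, and the third adds Gaussian noise to the index.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, and let $T_n=\sqrt n(\hat\rho_*^2-\rho^2)$.*

*(a) Along a local sequence with score $\lambda h_*$, we have $\sqrt n(\rho_n^2-\rho^2)\to\lambda\Sigma_*$. Under $P$, the log likelihood ratio of $(y,\mathcal V)$ is*
$$\lambda T_n-\tfrac12\lambda^2\Sigma_*+o_p(1).$$

*(b) Every affine invariant estimator has $\mathcal R\ge\Sigma_*$. If it is regular, its limit law is a convolution of $\mathcal N(0,\Sigma_*)$ with another law.*

*(c) The estimator $\hat\rho_*^2$ is regular with limit $\mathcal N(0,\Sigma_*)$, and $\mathcal R(\hat\rho_*^2)=\Sigma_*$.*

The likelihood in (a) is an integral of dimension $p+1$. The main step is to show that, once $y$ and the optimal fit are known, the rest of $\mathcal V$ says asymptotically nothing about normalized sums of functions of the indices. We prove this by a conditional second moment calculation, in the spirit of Bolthausen (2019).

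**Corollary 1.** *Under Assumptions 1 and 3, $\Sigma_{\rm or}<\Sigma_*\le\Sigma_{\rm SIR}$. The corrected SIR eigenvalue is efficient if and only if $Z\mid Y\sim\mathcal N(t(Y),1-\rho^2)$. It is never efficient when the predictors are normal.*

### 5.3 Predictors known to be normal

Let $Z$ be normal, and define $\mathcal R_N$ as $\mathcal R$, using only local sequences under which $Z$ stays normal. Put $B=s_*Z+\sqrt{s_*}N$. Let $H_j$ be the orthonormal Hermite polynomials for the law $\mathcal N(0,s_*+s_*^2)$ of $B$, and define
$$\theta_j=\mathbb E\Big\{\Big(\frac{2tB}{s_*}-t^2\Big)H_j(B)\Big\},\qquad \pi_K=\sum_{j=3}^K\theta_jH_j,\qquad \Sigma_N=\Sigma_*-\sum_{j\ge3}\theta_j^2 .$$
Let $\hat b$ be the vector $\hat u+\hat\tau\psi$ for the loss $\ell_*$, rescaled to have sample mean zero and sample variance $s_*+s_*^2$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold and $Z$ is normal. Every affine invariant estimator has $\mathcal R_N\ge\Sigma_N$. The estimator $\hat\rho_*^2-n^{-1}\sum_i\pi_K(\hat b_i)$ has $\mathcal R_N=\Sigma_*-\sum_{j=3}^K\theta_j^2$, which decreases to $\Sigma_N$ as $K\to\infty$.*

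Knowledge of normality therefore helps only through control variates: the skewness, kurtosis and higher Hermite moments of the leave-one-out predictions.

## 6 Examples

The numbers below are evaluations of (2), not simulations. We call the factor in braces in (2) the *unavoidable fraction*.

*A linear model.* Model 1 of Zeng and Huang is $Y=Z+0.5\epsilon$, with $Z$ and $\epsilon$ standard normal. Here $s_*=4\delta/\gamma$, so $s_0/s_*=\rho^2/\{4(1-\rho^2)\}$ for every $\gamma$. Equiprobable slices give the following values.

| $H$ | 2 | 5 | 10 |
|---|---|---|---|
| $\rho^2$ | 0.51 | 0.72 | 0.77 |
| unavoidable fraction | 0.45 | 0.87 | 0.97 |

The loss of efficiency is quadratic in $1-s_0/s_*$, so a moderately good direction already gives a nearly efficient eigenvalue.

*Unequal slice variances.* Let $Y$ take two equally likely values, and let $Z\mid Y$ be normal with variances $v_1$ and $v_2$. For $\gamma=1/2$, equation (3) becomes
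$$s_*(s_*+1)=\frac{\rho^2}{v_1v_2}.$$
If $(v_1,v_2)=(0.1,1.5)$, then $\rho^2=0.2$, $\Sigma_{\rm or}=0.52$, $\Sigma_*=1.22$ and $\Sigma_{\rm SIR}=1.80$. As $v_1\to0$ with $\rho^2$ fixed, the unavoidable fraction tends to zero.

## 7 Discussion and Conclusion

The noise predictors impose a real cost on the estimation of $\rho^2$, but usually a smaller one than SIR pays. The cost is determined by $\rho^2$, $\gamma$ and one further number, $s_*$.

The result has four limits.

1. The lower bound concerns affine invariant estimators. The affine group is not amenable, so the Hunt–Stein theorem does not remove this restriction.
2. The bound is attained at the working model. We have not studied a data-driven choice of the loss.
3. Assumption 3 is used both for the convexity of $\ell_*$ and in the second moment calculation. We make no claim about (2) without it.
4. Theorem 1 allows any number of indices, but the efficiency theory is for one. Several indices would call for a representation for vector-valued fits.

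---

# Supplementary Material

## S1 Auxiliary Facts

**Fact S1** (Bakry, Gentil and Ledoux, 2014). A density $\mu=e^{-F}$ with $\nabla^2F\succeq\kappa I$ satisfies
$$\mathrm{KL}(\nu\|\mu)\le(2\kappa)^{-1}\,\mathbb E_\nu\|\nabla\log(d\nu/d\mu)\|^2.$$
In one dimension, if $\kappa\le F''\le\kappa'$, the variance lies in $[1/\kappa',1/\kappa]$. Each central moment, and the distance from mean to mode, is bounded in terms of $\kappa$. The increasing transport map between two such densities is Lipschitz.

**Fact S2** (Platonov's local limit theorem; see Pitman, 1997). If $S$ is a sum of independent Bernoulli variables with variance $v$, then
$$\sup_k\big|\sqrt{2\pi v}\,\mathbb P(S=k)-e^{-(k-\mathbb ES)^2/(2v)}\big|\le Cv^{-1/2}.$$

**Fact S3** (Meckes, 2019, Chapter 5). If $F$ is $L$-Lipschitz on $SO(l)$ in the Frobenius metric, then $\mathbb Ee^{F-\mathbb EF}\le e^{CL^2/l}$ under Haar measure.

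**Fact S4** (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Let $j_\vartheta$ be centered square-integrable functions, Lipschitz in a bounded Euclidean parameter with a square-integrable Lipschitz constant. If $\hat\vartheta\to\vartheta$ in probability, the sum of $j_{\hat\vartheta}-j_\vartheta$ over an iid sample is $o_p(\sqrt n)$.

**Fact S5** (Hájek–Le Cam theory; see van der Vaart and Wellner, 1996, Chapter 3.11). Suppose that the log likelihood ratios are $\lambda T_n-\lambda^2I/2+o_p(1)$, with $T_n\to\mathcal N(0,I)$ in law. Suppose also that the target moves by $\{\lambda I+o(1)\}/\sqrt n$. Then:

- the limit law of a regular estimator has $\mathcal N(0,I)$ as a convolution factor;
- for the loss $\min(x^2,M)$ and finitely many $\lambda$, the limiting maximum risk is at least the minimax risk for estimating $\lambda I$ from one draw of $\mathcal N(\lambda I,I)$;
- the supremum of this minimax risk over finite sets is $\mathbb E\min(IN^2,M)$.

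## S2 Reduction to Standard Coordinates

Two full-rank designs have the same $\mathcal V=\operatorname{col}(1_n,X)$ exactly when they differ by an invertible affine map. An affine invariant estimator is therefore a function of $(y,\mathcal V)$, and we may take $X=(z,X_N)$. By rotation invariance of $X_N$, given $(y,z)$, the space $\mathcal V$ is uniform among the $(p+1)$-dimensional subspaces containing $1_n$ and $z$. This conditional law does not involve $P$.

The vector $(u_0(y_i))$ lies outside $\operatorname{col}(1_n,z)$ with probability tending to one. We work on that event.

## S3 Proofs for Section 2

**Lemma S1.** *In a Hilbert space, let $\Phi$ be differentiable and strongly convex, and write $\psi=\nabla\Phi(u)$. The minimizer of $\Phi$ over $\mathcal C(g)$ satisfies $\langle g,\psi\rangle\ge\sqrt\gamma\|\psi\|$. A point with $u^\perp\ne0$ and $\psi\ne0$ is the minimizer if and only if*
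$$\psi\perp\mathcal S,\qquad \psi\perp u,\qquad g=\sqrt\delta\,\frac{u^\perp}{\|u^\perp\|}+\sqrt\gamma\,\frac{\psi}{\|\psi\|}.$$

*Proof.* A point $u\in\mathcal C(g)$ is optimal exactly when $\psi\perp u$ and $\psi$ lies in the dual cone
$$\{\psi\perp\mathcal S:\ \langle g,\psi\rangle\ge\sqrt\gamma\|\psi\|\}.$$
The half-angles of the two cones add up to $\pi/2$. Nonzero $u^\perp$ and $\psi$ can thus be orthogonal only in the equality case of the triangle inequality for angles. That case is the displayed formula for $g$. ∎

**Proof of Proposition 1.** Apply Lemma S1 in $L^2(Y,Z,N)$, with $\mathcal S=\operatorname{span}(1,Z)$, $g=N$ and $\Phi(U)=\mathbb E\ell(Y,U)$. Let $U$ be the minimizer and $\Psi=\ell'(Y,U)$.

If $U^\perp=0$, then $\mathbb E(N\Psi)=0$, which forces $\Psi=0$. If $\Psi=0$, then $U=u_0(Y)$ and $\mathbb E(NU)=0$, which forces $U^\perp=0$. In either case $u_0(Y)$ is affine in $Z$, which is excluded.

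Write $U=a_0+aZ+U^\perp$, and set $\sigma=\|U^\perp\|/\sqrt\delta$ and $\tau=\sqrt\gamma\,\sigma/\|\Psi\|$. Lemma S1 gives $U+\tau\Psi=W$. It also gives (5), because $\mathbb E(Ne)=\sigma\mathbb Ee'$ by Stein's identity.

Conversely, (5) implies $U^\perp=\sigma N-e$, $\|U^\perp\|^2=\delta\sigma^2$ and $\mathbb E(eU)=0$. Hence $U$ is the unique minimizer, and it determines the four parameters. ∎

## S4 Proofs for Section 3

**Proof of Theorem 1.** Almost surely, $\mathcal V$ does not contain $(u_0(y_i))$ and is not orthogonal to the nonzero gradient at the minimizer over $\mathcal S$. Hence $\psi\ne0$ and $\hat u^\perp\ne0$. Since $\psi\perp\mathcal V$, part (a) follows from Lemma S1.

*Step 1: a common parameter space.* Let $\mathcal M$ be the set of $u$ with $u^\perp\ne0$, $\psi(u)\ne0$ and $\psi(u)\perp\mathcal S_u$. Its $r+1$ constraints have gradients $Dx$, for $x$ in a basis of $\mathcal S$, and $Du+\psi$. Paired with $\mathcal S_u$, these give the Gram matrix of $D$ on $\mathcal S_u$, which is positive definite. So $\mathcal M$ is a manifold whose tangent space is complementary to $\mathcal S_u$.

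Put $\alpha_1=u^\perp/\|u^\perp\|$ and $\alpha_2=\psi/\|\psi\|$. We use $(\alpha_2^Tdu,\ P_{\mathcal L}du)$ as coordinates on the tangent space. Then
$$\alpha_2^Td\alpha_1=\frac{\alpha_2^Tdu}{\|u^\perp\|},\qquad P_{\mathcal L}d\alpha_1=\frac{P_{\mathcal L}du}{\|u^\perp\|},\qquad P_{\mathcal L}d\alpha_2=\frac{P_{\mathcal L}D\,du}{\|\psi\|}.$$
If $\alpha_2^Tdu=0$, tangency says that $D\,du\perp\mathcal S_u$. In that case $P_{\mathcal L}D\,du=\tilde DP_{\mathcal L}du$.

By uniqueness of minimizers, $u\mapsto g$ is a bijection from $\mathcal M$ onto $\Omega$. Likewise, $(u,\mathcal V')\mapsto\mathcal S_u\oplus\mathcal V'$ is a bijection onto a set of subspaces of full measure. We compute the two Jacobians. Let $l=\dim\mathcal L$.

*Step 2: the sphere.* The orthonormal components of $dg$ are
$$(\sqrt\delta\alpha_2-\sqrt\gamma\alpha_1)^Tdg=\alpha_2^Td\alpha_1\qquad\text{and}\qquad P_{\mathcal L}(\sqrt\delta\,d\alpha_1+\sqrt\gamma\,d\alpha_2).$$
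This map is block triangular in our coordinates. Its determinant is
$$\|u^\perp\|^{-l-1}\,\delta^{l/2}\det(I+\tau_n\tilde D).$$

*Step 3: the Grassmannian.* Let $\mathcal V''$ be the orthogonal complement of $\mathcal V'$ in $\mathcal L$. A tangent vector at $\mathcal V$ is a linear map from $\operatorname{col}(\alpha_1)\oplus\mathcal V'$ to $\operatorname{col}(\alpha_2)\oplus\mathcal V''$. Its four blocks are $\alpha_2^Td\alpha_1$, $P_{\mathcal V''}d\alpha_1$, $-P_{\mathcal V'}d\alpha_2$, and a map $\mathcal V'\to\mathcal V''$.

Moving $\mathcal V'$ with $u$ fixed changes only the last block, and does so isometrically. The Jacobian is therefore that of the first three blocks, namely
$$\|u^\perp\|^{-l-1}\,(\delta/\gamma)^{k/2}\det(\tau_nQ^T\tilde DQ).$$

*Step 4: the ratio.* Relative to uniform $g$ and conditionally uniform $\mathcal V'$, the pair $(g,\mathcal V')$ has density proportional to
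$$1_\Omega(g)\,\frac{\det(\tau_nQ^T\tilde DQ)}{\det(I+\tau_n\tilde D)},$$
with a constant depending only on $(n,r,k,\gamma)$. This proves (c). By the Cauchy–Binet formula and symmetry, the mean of the numerator over $\mathcal V'$ is
$$\binom lk^{-1}\sum_{|J|=k}\ \prod_{j\in J}\tau_nd_j.$$
Dividing by $\prod_j(1+\tau_nd_j)$ proves (b). ∎

## S5 Proofs for Section 4

Let $\mathbb Q$ be the law under which $(y_i,z_i,N_i)$ are iid copies of $(Y,Z,N)$. Write $\mathbf N=(N_i)$ and $\mathcal S=\operatorname{col}(1_n,z)$. Under $\mathbb Q$, let $\hat u$ denote the minimizer over $\mathcal C(\mathbf N^\perp/\|\mathbf N^\perp\|)$. Let $u_i^\circ$ be the copy of $U$ built from $(y_i,z_i,N_i)$.

**Lemma S2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Under $\mathbb Q$, $\|\hat u-u^\circ\|=O_p(1)$. With probability tending to one,*
$$\hat u+\tau_n\psi=a_{0n}1_n+a_nz+\sigma_n\mathbf N^\perp,\tag{S1}$$
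*where $(a_{0n},a_n,\sigma_n,\tau_n)=(a_0,a,\sigma,\tau)+O_p(n^{-1/2})$.*

*(b) Let $J_n=n^{-1/2}\sum_i\{\gamma-\tau_nD_i/(1+\tau_nD_i)\}$ and $\eta=e/\sigma-\gamma N$. Under $\mathbb Q$,*
$$J_n=n^{-1/2}\sum_i(N\eta-\partial_N\eta)(y_i,z_i,N_i)+o_p(1),$$
*and the summands have variance $2\gamma\delta-\Delta$.*

*(c) Up to $o(1)$ in total variation, the true law of $(y,z,\hat u)$ is obtained by giving $\mathbb Q$ a density proportional to $\exp\{-J_n^2/(2\Delta)\}$. In particular, $O_p$ and $o_p$ statements carry over from $\mathbb Q$.*

*Proof.* (a) Let $\Phi(u)=\sum_i\ell(y_i,u_i)$. The cone is $\{F\le0\}$ for the convex function
$$F(u)=\sqrt\delta\,\|\mathbf N^\perp\|\,\|u^\perp\|-u^T\mathbf N^\perp.$$
By (5) and the central limit theorem,
$$F(u^\circ)=O_p(\sqrt n),\qquad \|\nabla\Phi(u^\circ)+(\sigma/\tau)\nabla F(u^\circ)\|=O_p(1).$$
The derivative of $F$ at $u^\circ$ along $\mathbf N^\perp$ is $-\gamma n+o_p(n)$, and $\nabla F$ has a bounded Lipschitz constant near $u^\circ$. We can thus move $u^\circ$ by $O_p(1)$ in norm to a point $u^1$ with $F(u^1)=0$, keeping the gradient bound. Strong convexity of $\Phi+(\sigma/\tau)F$ gives
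$$\Phi(u^1)\ge\Phi(\hat u)+\frac\sigma\tau F(\hat u)\ge\Phi(u^1)-O_p(1)\|\hat u-u^1\|+C^{-1}\|\hat u-u^1\|^2.$$
Hence $\|\hat u-u^\circ\|=O_p(1)$.

In particular, $\mathbb Q(\Omega)\to1$. Lemma S1 then gives (S1), with $a_{0n}1_n+a_nz=P_{\mathcal S}\hat u$ and $\sigma_n=\|\hat u^\perp\|/(\sqrt\delta\|\mathbf N^\perp\|)$. The rates for the four scalars follow.

(b) By Lemma S1, $\tau_n\psi^T\mathbf N=\gamma\sigma_n\|\mathbf N^\perp\|^2$. Up to $o_p(1)$, $J_n$ is therefore the normalized sum of
$$Ne/\sigma-e'-\gamma(N^2-1)=N\eta-\partial_N\eta,$$
evaluated at random parameters that converge to $(a_0,a,\sigma,\tau)$. By Stein's identity, this function has mean zero at every parameter value. Fact S4 gives the expansion. The variance is
$$\mathbb E\eta^2+\mathbb E(\partial_N\eta)^2=\gamma\delta+\operatorname{var}(e')=2\gamma\delta-\Delta.$$

(c) The eigenvalues of $\tilde D$ lie in $[C^{-1},C]$. Extended by zero, $\tilde D$ differs from $D$ by a matrix of bounded rank. By interlacing,
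$$k-\mathbb ES_g=\sqrt nJ_n+o(\sqrt n),\qquad \operatorname{var}(S_g)=n\Delta+o_p(n).$$
Fact S2 gives
$$\sqrt n\,\mathbb P(S_g=k)=(2\pi\Delta)^{-1/2}e^{-J_n^2/(2\Delta)}+o_p(1).$$

The left side is bounded uniformly on $\Omega$. Indeed, if $\tau_n$ lies in a large fixed compact subset of $(0,\infty)$, then $\operatorname{var}(S_g)\ge n/C$ and Fact S2 applies. Otherwise $|k-\mathbb ES_g|\ge n/C$, and Chebyshev's inequality applies.

The density in Theorem 1(b) integrates to one, so $c_n/\sqrt n$ has a finite positive limit. The claim follows by bounded convergence. ∎

**Proof of Theorem 2.** The left side of the equation for $\hat\tau$ has derivative $\Delta+o_p(1)$ in $\log\hat\tau$ near $\tau_n$. Hence
$$\varepsilon_n:=\hat\tau/\tau_n-1=\frac{J_n+o_p(1)}{\Delta\sqrt n}.$$
Let $L_n=n^{-1/2}\sum_i(t_i-\rho^2z_i)N_i$. We have $\|P_{\bar G}z-t\|=O_p(1)$ and $(P_{\bar G}z)^T\mathbf N^\perp=\sqrt nL_n+O_p(1)$. By (S1), the numerator of (4) is
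$$a_n^2\|P_{\bar G}z\|^2+2a\sigma\sqrt nL_n+2an\varepsilon_n\mathbb E(te)+o_p(\sqrt n).$$
Since $\|\hat u^\perp\|^2=(\delta/\gamma)\tau_n^2\|\psi\|^2$, the denominator is
$$a_n^2\|C_nz\|^2-2n\varepsilon_n\delta\sigma^2+o_p(\sqrt n).$$
Therefore
$$\sqrt n(\hat\rho_\ell^2-\tilde\rho^2)=\frac{2\sigma}aL_n+\frac{2\chi}\Delta J_n+o_p(1).\tag{S2}$$

Under $\mathbb Q$, the pair $(L_n,J_n)$ has a normal limit $(L,J)$, with
$$\operatorname{var}L=\rho^2(1-\rho^2),\qquad \operatorname{cov}(L,J)=\mathbb E(te)/\sigma.$$
Both have summands with mean zero given $(y_i,z_i)$, so they are asymptotically independent of normalized sums of functions of $(y_i,z_i)$.

Weighting by $e^{-J^2/(2\Delta)}$ preserves joint normality and this independence. Because $\operatorname{var}J+\Delta=2\gamma\delta$, it changes the variance of any linear combination $\Xi$ to
$$\operatorname{var}\Xi-\frac{\operatorname{cov}(\Xi,J)^2}{2\gamma\delta}.$$
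Apply this to (S2), and put $x=2\mathbb E(te)/a=2\chi-2\delta\rho^2/s_\ell$. The limiting variance is
$$\frac{4\rho^2(1-\rho^2)}{s_\ell}+\frac{-x^2+4\chi x+4\chi^2(2\gamma\delta-\Delta)/\Delta}{2\gamma\delta},$$
which simplifies to (7). ∎

## S6 Proofs for Section 5

Once $s_*$ has been shown to exist, we write
$$s=s_*,\qquad c=s+\delta,\qquad v=\frac\delta c,\qquad q=\frac sc,\qquad \omega=\frac{\delta\rho^2}{\gamma s^2},\qquad B=sZ+\sqrt sN.$$

### S6.1 The optimal loss

**Proof of Proposition 2.** Let $V_s$ be the conditional variance in (3). By Fact S1, $(s+C)^{-1}\le V_s\le(s+\kappa_0)^{-1}$. Guo et al. (2011) show that $\mathrm{mmse}'(s)=-\mathbb EV_s^2$. So $(s+\delta)\,\mathrm{mmse}(s)$ has derivative
$$\mathbb E[V_s\{1-(s+\delta)V_s\}]>0.$$
It increases from $\delta\,\mathbb E\operatorname{var}(Z\mid Y)<\delta$ to $1$. The root therefore exists and is unique.

The best predictor of $Z$ that is linear in $t$ and $sZ+\sqrt sN$ gives
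$$\mathrm{mmse}(s)\le\frac{1-\rho^2}{1+s(1-\rho^2)}.$$
At $s_0$, the right side equals $\delta/(s_0+\delta)$. Hence $s_*\ge s_0$. Equality means that this linear predictor is the conditional mean, which is $\Lambda_Y'(B)$. Then $\Lambda_y$ is quadratic, and its coefficients identify $f(\cdot\mid y)$ as $\mathcal N(t(y),1-\rho^2)$. The converse is immediate.

Next, $\ell_*''=1/(c\Lambda_y'')-1$ lies in $[(\kappa_0-\delta)/c,\ C]$. Fact S1 also bounds $\ell_*'''$, and gives $|u_0(y)|\le C\{1+|\mathbb E(Z\mid Y=y)|\}$.

Take $\tau=1$ and $W=B/c$. Then $U=\mathbb E(Z\mid Y,B)$ and $\mathbb EU^2=\mathbb E(UZ)=1-v=q$. It follows that
$$\mathbb Ee=0,\qquad \mathbb E(eZ)=\mathbb E(eU)=0,\qquad \mathbb Ee'=1-cv=\gamma,$$
and
$$\mathbb Ee^2=\mathbb E(eW)=\frac{\gamma s}{c^2},\qquad \mathbb E(te)=-\frac{\delta\rho^2}c.\tag{S3}$$
Thus (5) holds with $a=s/c$ and $\sigma^2=s/c^2$, so $s_{\ell_*}=s$ and $\chi=0$.

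The cone minimizer has a nonzero gradient. Hence $u_0(Y)$ is not in the cone, and in particular is not affine in $Z$. Finally, substituting $s_0$ into (7) gives (2). ∎

### S6.2 Two lemmas on product measures

The first lemma adapts the transport argument of Talagrand (1996).

**Lemma S3.** *Let $\zeta$ be a centered scalar variable with variance $v_0$ and density $\mu=e^{-F}$, where $\kappa\le F''\le C$. For all $x\in\mathbb R$ and $\lambda\ge1$,*
$$\mathbb E\exp\Big\{\frac\kappa2\zeta^2-\frac{\lambda\kappa}2(\zeta-x)^2\Big\}\le\lambda^{-\kappa v_0/2}.$$

*Proof.* By scaling, take $\kappa=1$. Let $\nu$ be $\mu$ tilted by the exponential, and let $S$ be the increasing map that carries $\mu$ to $\nu$. A change of variables, the bound $F''\ge1$ and an integration by parts give
$$\mathrm{KL}(\nu\|\mu)=\mathbb E\{F(S)-F(\zeta)-\log S'\}\ge\mathbb E(S'-1-\log S')+\tfrac12\mathbb E(S-\zeta)^2.$$

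Let $w(u)=\mu(u)^{-1}\int_u^\infty u'\mu(u')\,du'$ be the Stein kernel of $\mu$. Since $F'(u)-u$ is nondecreasing with mean zero, $0\le w\le1$. Also $\mathbb Ew=v_0$ and $\mathbb E(wS')=\mathbb E(\zeta S)$. Call this last quantity $v_0\beta$. By Jensen's inequality,
$$\mathbb E(S'-1-\log S')\ge\mathbb E\{w(S'-1-\log S')\}\ge v_0(\beta-1-\log\beta).$$
Therefore $\mathrm{KL}(\nu\|\mu)\ge\frac12\mathbb ES^2-\frac12v_0-v_0\log\beta$. By the Cauchy–Schwarz inequality, $\mathbb E(S-x)^2\ge v_0\beta^2$.

The logarithm of the expectation in the lemma equals
$$\tfrac12\mathbb ES^2-\tfrac\lambda2\mathbb E(S-x)^2-\mathrm{KL}(\nu\|\mu)\le\tfrac{v_0}2(1-\lambda\beta^2+\log\beta^2)\le-\tfrac{v_0}2\log\lambda.\qquad∎$$

**Lemma S4.** *Let $\zeta_1,\dots,\zeta_n$ be independent and as in Lemma S3, with average variance $\bar v\to v$. Let $\mathcal L\subset\mathbb R^n$ have codimension three. Given $\zeta$, let $\mathcal V'$ be uniform among the subspaces of codimension $j$ in $\mathcal L$ that contain $P_{\mathcal L}\zeta$. Assume that $j/n\to\delta<\kappa v$.*

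*Let $\Xi_n=n^{-1/2}\sum_if_{ni}(\zeta_i)$ be a vector with centered summands, bounded average third absolute moments, and a normal limit $\Xi$. Then, for every bounded $F$ that is almost surely continuous at $\Xi$,*
$$\mathbb E\{F(\Xi_n)\mid\mathcal V'\}\to\mathbb EF(\Xi)\quad\text{in probability.}$$

*Proof.* Fix $\varepsilon>0$ with $\delta<\kappa(1-\varepsilon)(v-\varepsilon)$. The event
$$\mathcal T=\{\|P_{\mathcal L}\zeta\|^2\ge n(v-\varepsilon),\ \|\zeta\|^2\le n(v+\varepsilon)\}$$
has probability tending to one. Put $F_n=\{F(\Xi_n)-\mathbb EF(\Xi)\}1_{\mathcal T}$.

Let $\varrho$ be the density, relative to the uniform law on the sphere of $\mathcal L$, of the direction of $P_{\mathcal L}\zeta$ under the signed measure $F_n\,d\mathbb P$. The corresponding density $\bar\varrho$ of $\mathcal V'$ is the average of $\varrho$ over the sphere of $\mathcal V'$. Since $\mathbb E|\mathbb E(F_n\mid\mathcal V')|=\int|\bar\varrho|$, it suffices to show that $\int\bar\varrho^2\to0$.

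The cosine between two independent uniform directions in dimension $l$ has density proportional to $(1-R^2)^{(l-3)/2}$. Comparing the dimensions of $\mathcal V'$ and $\mathcal L$ gives
$$\int\bar\varrho^2=c_n'\,\mathbb E\{F_n(\zeta)F_n(\zeta')(1-R^2)^{-j/2}\},\qquad c_n'\le1.\tag{S4}$$
Here $\zeta'$ is an independent copy of $\zeta$, and $R$ is the cosine between $P_{\mathcal L}\zeta$ and $P_{\mathcal L}\zeta'$. The same kernel appears for spiked Wishart models in Perry et al. (2016).

We have $\sqrt nR=\zeta^T\zeta'/(v\sqrt n)+o_p(1)$. This sum is uncorrelated with $\Xi_n(\zeta)$ and $\Xi_n(\zeta')$. By Lyapunov's theorem, the three are asymptotically independent along subsequences. So (S4) tends to zero, provided that $(1-R^2)^{-j/2}1_{\mathcal T}$ is uniformly integrable. We check this in two regions.

*The region $R^2\le\varepsilon$.* Let $\xi$ be the component of $\zeta$ along $P_{\mathcal L}\zeta'$. On $\mathcal T$, the kernel is at most
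$$\exp\Big\{\frac{(j/n)\,\xi^2}{2(1-\varepsilon)(v-\varepsilon)}\Big\}.$$
By Lemma S3 with $\lambda=1$, given $\zeta'$, the variable $\xi$ is sub-Gaussian with variance proxy $1/\kappa$. By the choice of $\varepsilon$, the display has a bounded moment of some order greater than one.

*The region $R^2>\varepsilon$.* Let $0<x<1$. Take a $\sqrt x$-net of the ball of radius $C\sqrt n$ in the four-dimensional space $\mathcal L^\perp+\operatorname{col}(\zeta')$. It has at most $Cn^2x^{-2}$ points. If $\mathcal T$ holds and $1-R^2\le x$, then some net point $u$ has $\|\zeta-u\|^2\le x\|\zeta\|^2+x$. Lemma S3, applied in each coordinate with $\lambda=1/x$, and Markov's inequality give
$$\mathbb P(\mathcal T,\ 1-R^2\le x)\le Cn^2x^{\kappa n\bar v/2-2}.$$
This region therefore contributes at most $Cn^3(1-\varepsilon)^{(\kappa n\bar v-j)/2-2}\to0$. ∎

### S6.3 The score given the data

From now on the loss is $\ell_*$. Put
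$$m=\hat u,\qquad b=c(m+\psi),\qquad \zeta=z-m.$$
Let $\mu_i$ be the density proportional to $f(z\mid y_i)e^{b_iz-sz^2/2}$, and let $\mu=\prod_i\mu_i$. By (8), the mean of $\mu_i$ is exactly $m_i$. Call its variance $v_i$. Its curvature is at least $\kappa=s+\kappa_0$, and $\kappa v>\delta$.

To treat Theorems 3 and 4 together, let $\pi=0$, or let $Z$ be normal and $\pi=\pi_K$. Define
$$h_\pi=\frac{\pi(sz-\partial_z)f}{f},\qquad T_n^\pi=T_n-n^{-1/2}\sum_i\pi(b_i),$$
$$R_n=n^{-1/2}\sum_i(h_*-h_\pi)(y_i,z_i)-T_n^\pi.$$

**Lemma S5.** *Under $P$, the conditional law of $R_n$ given $(y,\mathcal V)$ converges weakly, in probability, to a fixed centered normal law.*

*Proof. Step 1: conditioning on the fit.* By polar coordinates, the law of $(\mathcal V,z)$ given $y$ is proportional to
$$\prod_if(z_i\mid y_i)\,\|C_nz\|^{n-p-1}\,dz\,d\mathcal V.$$
Here $d\mathcal V$ is uniform among the subspaces containing $1_n$, and $dz$ is Lebesgue measure on $\mathcal V$.

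Apply Theorem 1(c) with $\mathcal S=\operatorname{col}(1_n)$, so that $\mathcal L=\operatorname{col}(1_n,m,\psi)^\perp$. Then use polar coordinates again, within $\mathcal L$. Given $(y,m)$, the pair $(z,\mathcal V')$ has density proportional to $\det(Q^T\tilde DQ)$ relative to the following *reference law*. First, $z$ is drawn from the law on $\psi^\perp$
$$\nu(dz)\propto\prod_if(z_i\mid y_i)\,\frac{\|C_nz\|^{n-p-1}}{\|P_{\mathcal L}z\|^{n-p-2}}\,dz.\tag{S5}$$
Then $\mathcal V'$ is drawn uniformly among the $(p-1)$-dimensional subspaces of $\mathcal L$ that contain $P_{\mathcal L}z$.

The determinant has two useful properties under the reference law.

- Its conditional mean given $z$ varies with $z$ by at most a constant factor. Indeed, a plane rotation couples the subspaces for two values of $z$ so that they share a subspace of codimension at most two, and the eigenvalues of $\tilde D$ lie in $[C^{-1},C]$.
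- Its logarithm is $C\sqrt n$-Lipschitz in $Q$. By Fact S3, its conditional second moment is at most a constant times its squared conditional mean.

So the true law is contiguous to the reference law, and its $z$-marginal is within constant factors of $\nu$. The determinant does not involve $z$. Hence the two laws give the same conditional distribution of $z$ given $\mathcal V'$.

*Step 2: comparison of $\nu$ with $\mu$.* Define
$$A_0=\frac{1_n^T\zeta}{\sqrt n},\qquad A_1=\frac{m^T\zeta}{\sqrt n},\qquad A_2=\frac{\|\zeta\|^2-nv}{\sqrt n},$$
and the observable quantities
$$O_0=\frac{1_n^Tm}{\sqrt n},\qquad O_1=\frac{\|m\|^2-nq}{\sqrt n},\qquad O_2=\frac{\sum_i(v_i-v)}{\sqrt n}.$$
Write $A=(A_0,A_1,A_2)$ and $E=(\|z\|^2-n)/\sqrt n=O_1+2A_1+A_2$.

By Lemma S2, $\|b-(s z_i+\sqrt sN_i)_i\|=O_p(1)$. Consider any function of $(y,z,b)$ that, along with its $b$-derivative, grows at most polynomially in $|z|$, $|b|$ and $|\mathbb E(Z\mid Y=y)|$. By the Cauchy–Schwarz inequality, its sample average is within $O_p(n^{-1/2})$ of its mean at $(Y,Z,B)$. Assumption 3 and Fact S1 put all the averages below in this class. In particular, the six quantities above are $O_p(1)$.

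On $\psi^\perp$ we have $b^Tz=c\,m^Tz$. For bounded values of the six quantities, we also have
$$\|C_nz\|^2=n+\sqrt nE-(O_0+A_0)^2,\qquad \|P_{\mathcal L}z\|^2=nv+\sqrt nA_2-A_0^2-\frac{A_1^2}q+o(1).$$
Divide (S5) by $\mu$ and expand the logarithm. The terms of order $\sqrt n$ add up to
$$\sqrt n\,c\,(-A_1+E/2-A_2/2)=\sqrt n\,c\,O_1/2,$$
which is free of $z$. Hence $\nu$ is proportional to $e^{G(A)+o(1)}\mu(\cdot\mid\psi^T\zeta=0)$, uniformly for bounded $A$, where
$$G(A)=-\frac\delta4E^2+\frac{\delta}{4v^2}A_2^2+\frac c{2q}A_1^2+\frac c2A_0^2-\frac\delta2(O_0+A_0)^2.\tag{S6}$$

*Step 3: an identity for $R_n$.* Multiply the numerator and denominator of (4) by $(c/s)^2$. The vector $\tilde w=(c/s)(m+\hat\tau\psi)$ satisfies $\|P_{\bar G}\tilde w-t\|=O_p(1)$. So the numerator is $2t^T\tilde w-\|t\|^2+O_p(1)$, and the denominator is $n+O_p(\sqrt n)$. Moreover $\hat\tau-1=O_p(n^{-1/2})$, and the terms linear in $\hat\tau-1$ cancel by (S3). Thus
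$$\sqrt nT_n=\frac2st^Tb-\|t\|^2-\frac{\rho^2c^2}{s^2}\|m\|^2+\omega c^2\|\psi\|^2+o_p(\sqrt n).\tag{S7}$$

Substituting $f\propto\mu_ie^{-b_iz+sz^2/2}$ into (9) gives
$$h_*(y_i,z_i)=\frac2st_ib_i-t_i^2-\rho^2z_i^2+\omega\{(b_i-sz_i)^2-s\}+h_i^\circ,\tag{S8}$$
where
$$h_i^\circ=\omega\frac{\mu_i''}{\mu_i}+2s\omega\frac{(\zeta_i\mu_i)'}{\mu_i}-\beta_i\frac{\mu_i'}{\mu_i},\qquad \beta_i=\frac2st_i+2\omega(c\psi_i+\delta m_i).$$
The same substitution gives $h_\pi=\pi(b_i-\partial_z)\mu_i/\mu_i$. Write $\mathbb E_i$ for expectation under $\mu_i$. For a polynomial $F$, integration by parts yields
$$\mathbb E_i(h_i^\circ F)=\mathbb E_i(\omega F''-2s\omega\zeta_iF'+\beta_iF'),\qquad \mathbb E_i(h_\pi F)=\mathbb E_i\{\pi(b_i+\partial_z)F\}.\tag{S9}$$

Put
$$\Xi=n^{-1/2}\sum_i\{h_i^\circ-h_\pi(y_i,z_i)+\pi(b_i)\},\qquad \xi=\psi^T\zeta/\|\psi\|.$$
Under $\mu$, the vector $(\Xi,A_0,A_1,A_2-O_2,\xi)$ is a sum of independent centered terms. It has a normal limit with nonrandom covariance.

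We compute the limiting covariances of $\Xi$ from (S9). The terms involving $\pi$ contribute nothing. Indeed, for normal $Z$, the conditional means of $U$ and $e$ given $B$ are linear, $\pi'(B)$ is orthogonal to affine functions of $B$, and $\mathbb E\pi''(B)=0$. By (S3), $\Xi$ is uncorrelated with $\xi$ and $A_0$ in the limit. Its covariances with $A_1$ and $A_2$ are
$$\varsigma_1=2\omega\Big(\frac{\gamma s}\delta+\delta q\Big),\qquad \varsigma_2=2\omega(1-2\delta q).$$

Now subtract (S7) from the sum of (S8). Use $\rho^2=\omega\gamma s^2/\delta$, together with
$$\|b-sz\|^2=c^2\|\psi\|^2+\|\delta m-s\zeta\|^2,$$
which holds because $\psi\perp m,z$. The result is
$$R_n=\Xi+\omega\Big\{(\delta+2\gamma s)E-2c\Big(\delta+\frac{\gamma c}\delta\Big)A_1+\Big(2cs-\frac{c^2}\delta\Big)A_2\Big\}+o_p(1).$$
From (S6),
$$\frac{\partial G}{\partial A_1}=-\delta E+\frac cqA_1,\qquad \frac{\partial G}{\partial A_2}=-\frac\delta2E+\frac\delta{2v^2}A_2.$$
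Let $\varsigma=(0,\varsigma_1,\varsigma_2)$. Comparing the coefficients of $E$, $A_1$ and $A_2$ shows that
$$R_n=R+o_p(1),\qquad R:=\Xi-\varsigma^T\nabla G(A).\tag{S10}$$

*Step 4: passage to the limit.* By Steps 1 and 2 and a subsequence argument, it suffices to treat deterministic sequences $(y,m)$ with three properties: $(O_0,O_1,O_2)$ converges, the averages above converge, and $A$ is tight under $\nu$. The last property is available because $A=O_p(1)$ and the true conditional law of $z$ is comparable to $\nu$.

Let $\mu^x$ be the law of the projection of $\zeta$ onto $\psi^\perp$, under $\mu$ and given $\xi=x$. These laws have curvature at least $\kappa$. The gradients of the log densities of $\mu^x$ and $\mu^0$ differ by at most $C|x|$. By Fact S1 and Pinsker's inequality,
$$\|\mu^x-\mu^0\|_{\rm TV}\le C|x|.$$

Let $w_M$ be a continuous cutoff that equals one for $\|A\|\le M$ and zero for $\|A\|\ge M+1$. Weight $\mu$ by
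$$\varpi=w_M(A)\,e^{G(A)}\,1\{|\xi|\le\varepsilon\},$$
normalize, and project $\zeta$ onto $\psi^\perp$. By Step 2 and the last bound, the resulting law approaches $\nu$ in total variation as $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. The projection leaves $P_{\mathcal L}\zeta=P_{\mathcal L}z$ unchanged, and it changes $(\Xi,A)$ by $O_p(\varepsilon)$.

For a bounded Lipschitz $F$, apply Lemma S4 to $\varpi$ and to $\varpi F(R)$. Under the weighted law, the conditional mean of $F(R)$ given $\mathcal V'$ converges in probability to $\mathbb E\{\varpi F(R)\}/\mathbb E\varpi$, computed in the normal limit.

Now let $\varepsilon\to0$ and $M\to\infty$. The limiting conditional law of $R$ is obtained from the normal limit by conditioning on $\xi=0$ and weighting by $e^{G(A)}$. This weight is integrable because $A$ is tight under $\nu$. By Step 1, the conclusion holds under the true law as well.

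*Step 5: identification of the limit.* Conditioning on $\xi=0$ changes neither the law of $\Xi$ nor its covariance $\varsigma$ with $A$. By the Gaussian shift formula, and because $G$ is quadratic,
$$\begin{aligned}
\mathbb Ee^{\lambda R+G(A)}
&=e^{\lambda^2\operatorname{var}\Xi/2}\ \mathbb E\exp\{G(A+\lambda\varsigma)-\lambda\varsigma^T\nabla G(A+\lambda\varsigma)\}\\
&=\exp\Big\{\frac{\lambda^2}2\big(\operatorname{var}\Xi-\varsigma^T\nabla^2G\,\varsigma\big)\Big\}\ \mathbb Ee^{G(A)}.
\end{aligned}$$
So the limit of $R$ is centered normal, and its variance does not depend on $(O_0,O_1,O_2)$. ∎

### S6.4 Proofs of the efficiency results

**Proof of Theorem 3.** (a) Let $h=h_*-h_\pi$. Lemma S5 writes $n^{-1/2}\sum_ih(y_i,z_i)$ as the statistic $T_n^\pi$ plus a term that is asymptotically normal and independent of the data. By characteristic functions, $T_n^\pi\to\mathcal N(0,I)$ in law, where $\mathbb Eh^2-I$ is the limiting variance of $R_n$.

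Along a local sequence with score $\lambda h$, the likelihood ratio of $(y,z,\mathcal V)$ is uniformly integrable and equals
$$\exp\{\lambda T_n^\pi+\lambda R_n-\tfrac12\lambda^2\mathbb Eh^2+o_p(1)\}.$$
The likelihood ratio of $(y,\mathcal V)$ is its conditional mean, up to $o_p(1)$. Truncating the exponential and applying Lemma S5 shows that this equals
$$\exp(\lambda T_n^\pi-\tfrac12\lambda^2I)+o_p(1).\tag{S11}$$

For $\pi=0$, Theorem 2 and Proposition 2 give $I=\Sigma_*$. Integration by parts gives the drift of the target:
$$\mathbb E(\phi h_*)=\Sigma_{\rm or}+\frac2s\mathbb E(t\phi')+\omega\,\mathbb E\phi''=\Sigma_{\rm or}+\frac{4\rho^2(1-\rho^2)}s-2\rho^2\omega=\Sigma_*.$$

(b) A local sequence with any given score $h$ exists: take $dP_n\propto(1+e^{-2h/\sqrt n})^{-1}dP$. The claim now follows from (a), Section S2 and Fact S5.

(c) By Theorem 2, $T_n$ and $n^{-1/2}\sum_ih(y_i,z_i)$ are jointly asymptotically normal with covariance $\mathbb E(\phi h)$, for every score $h$. Le Cam's third lemma gives regularity, and hence the value of the risk. ∎

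**Proof of Corollary 1.** The first two claims follow from (2), Theorem 3 and Proposition 2, since $0<s_0/s_*\le1$. For the third, a finite mixture of normal laws with variance $1-\rho^2<1$ has lighter tails than $\mathcal N(0,1)$. ∎

**Proof of Theorem 4.** The scores of the normal model are the centered $h$ with $\mathbb E(h\mid Z)\in\operatorname{span}(Z,Z^2-1)$. Each is realized by perturbing the location and scale of $Z$ and the conditional law of $Y$. The function $\mathbb E\{H_j(B)\mid Y,Z\}$ is a nonzero multiple of the $j$th standard Hermite polynomial in $Z$. So the condition on $h$ is equivalent to
$$\mathbb E\{hH_j(B)\}=0\quad\text{for all }j\ge3.\tag{S12}$$
Take $\pi=\pi_K$, and put $I_K=\Sigma_*-\sum_{j=3}^K\theta_j^2$.

*Upper bound.* Let $B_i=sz_i+\sqrt sN_i$. By (S1), both $b_i$ and $\hat b_i$ differ from $B_i$ by a linear combination of $(1,z_i,N_i,\psi_i)$ with common coefficients of order $O_p(n^{-1/2})$. The variable $\pi'(B)$ is orthogonal to $1$, $Z$, $N$ and $e$. By Taylor expansion, the sums of $\pi(b_i)$, $\pi(\hat b_i)$ and $\pi(B_i)$ agree up to $o_p(\sqrt n)$.

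The normalized sum of $\pi(B_i)$ is asymptotically uncorrelated with $J_n$, because
$$\mathbb E\{\pi(B)(N\eta-\partial_N\eta)\}=\sqrt s\,\mathbb E\{\pi'(B)\eta\}=0.$$
Its variance and covariances are thus unaffected by the weight in Lemma S2(c). By (S2), its limiting covariance with $T_n$ is
$$\mathbb E\Big[\pi(B)\Big\{\phi+\frac{2N(t-\rho^2Z)}{\sqrt s}\Big\}\Big]=\mathbb E\Big\{\pi(B)\Big(\frac{2tB}s-t^2\Big)\Big\}=\sum_{j=3}^K\theta_j^2.\tag{S13}$$
Here we used that $\pi(B)$ is orthogonal to quadratic polynomials in $(Z,N)$.

Hence $T_n^\pi$ and the normalized error of the proposed estimator both have limiting variance $I_K$. By (S12), the control variate is uncorrelated with every score of the normal model. Le Cam's third lemma shows that the estimator is regular in that model, so its risk is $I_K$.

*Lower bound.* Expansion (S11) holds along $h_*-h_\pi$, with $I=I_K$. By (S9) and Stein's identity,
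$$\mathbb E(\phi h_\pi)=\mathbb E\{\pi(B)\phi+\pi'(B)\phi'\},$$
which equals the left side of (S13). So the drift of the target is also $I_K$.

By (S8), $\mathbb E\{h_*H_j(B)\}=\theta_j$ for $j\ge3$. By (S9), $\mathbb E(h_\pi\mid Y,B)=\pi(B)$. Let $r_K(Z)$ be the part of degree greater than $K$ in the Hermite expansion of $\mathbb E(h_*\mid Z)$. Then $h_*-h_\pi-r_K$ satisfies (S12), and $\|r_K\|_{L^2}\to0$ as $K\to\infty$.

Fix $M$ and a finite set of values of $\lambda$. Replace each score $\lambda(h_*-h_\pi)$ by the normal-model score $\lambda(h_*-h_\pi-r_K)$. As $n\to\infty$, this changes the law of the sample by $O(\|r_K\|_{L^2})$ in Hellinger distance, and the normalized target by the same order.

By Fact S5, the limiting maximum risk in the normal model is therefore at least the minimax risk of the Gaussian shift with variance $I_K$, less $O(\|r_K\|_{L^2})$. Let $K\to\infty$, take the supremum over finite sets, and let $M\to\infty$. This gives $\mathcal R_N\ge\Sigma_N$. ∎
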